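# Higher resolution can destroy acceleration: sharp rates for the $O(\sqrt s)$-resolution ODEs of momentum methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Luo (arXiv:2603.07075) derived $O(\sqrt s)$-resolution ordinary differential equations (ODEs) for the heavy-ball method (HB) and Nesterov's accelerated gradient method (NAG). These ODEs contain a force proportional to $s\nabla^2F\,\nabla F$ that is absent from the usual models. We ask whether they converge as fast as the methods they describe. For strongly convex objectives in dimension at least three, we determine the worst-case rate up to absolute constants for every step size $s\le 1/L$, and we find the exact leading constant whenever acceleration is lost. At $s=1/L$, the ODE of NAG is, to leading order in the condition number, exactly as slow as gradient descent. For convex objectives we find a sharp regularity threshold. If the Hessian is Lipschitz, every trajectory has the rate $O(1/t^2)$. However, for every $\alpha<1$ and every $s\le 1/L$, there is a convex objective with minimizers and an $\alpha$-Hölder Hessian on which a trajectory does not approach the minimum value at all.

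## 1 Introduction

Consider the minimization of a convex function $F:\mathbb R^n\to\mathbb R$ with $L$-Lipschitz gradient. A continuous model of an algorithm can be judged locally, by its error over one step, or globally, by its convergence rate. The gradient flow passes both tests as a model of gradient descent. We show that, for momentum methods, improving the local accuracy can destroy the global agreement.

### 1.1 Low-resolution models

The two classical momentum methods are
$$x_{k+1}=x_k+\vartheta_k(x_k-x_{k-1})-s\nabla F(x_k),\tag{HB}$$
$$x_{k+1}=x_k+\vartheta_k(x_k-x_{k-1})-s\nabla F\big(x_k+\vartheta_k(x_k-x_{k-1})\big).\tag{NAG}$$
For $\mu$-strongly convex $F$, put $\kappa=L/\mu$ and $q=\sqrt{\mu s}$. The choice $\vartheta_k=(1-q)/(1+q)$ gives NAG-SC, which at $s=1/L$ reduces the error by a fixed factor in $O(\sqrt\kappa)$ steps [9]. For HB we allow this momentum or Polyak's choice $(1-q)^2$. No constant parameters accelerate HB on the whole class [5]. Nevertheless, both methods have the limit
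$$x''+2\sqrt\mu\,x'+\nabla F(x)=0,$$
whose exponential rate is of order $\sqrt\mu$. Sharp constants are known for this flow [2, 11] and for NAG-SC [12].

For convex $F$, the choice $\vartheta_k=k/(k+3)$ gives NAG-C, with the rate $O(1/k^2)$. Its limit $x''+\frac3tx'+\nabla F(x)=0$ has the rate $O(1/t^2)$ [14].

### 1.2 High-resolution models

Shi et al. [13] refined the models of NAG by the Hessian-driven damping $\sqrt s\,\nabla^2F(x)x'$. This preserves the accelerated rates; see also [1].

Wang and Luo [16] extended the backward error analysis of Lu [7] to momentum methods. They write each method as a near-identity map in variables $(x,v)$, called a template. They then compute the ODE that reproduces one step, of duration $\sqrt s$, up to $O(s^{3/2})$. The result is
$$x'=p_1v-p_0\sqrt s\,\nabla F(x),\qquad v'=-p_2v-p_3\nabla F(x)+\frac{\sqrt s}{2}\nabla^2F(x)v,\tag{1}$$
with the coefficients below. The last row is accelerated mirror descent (AMD) with the Euclidean prox-function, where $v=z-x$ in the notation of [16].

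| Method | $p_0$ | $p_1$ | $p_2$ | $p_3$ |
|---|---|---|---|---|
| HB | $1/2$ | $1-q$ | $2\sqrt\mu$ or $(2+q)\sqrt\mu$ | $1+q$ |
| NAG-SC | $3/2$ | $1-3q$ | $2\sqrt\mu$ | $1+q$ |
| NAG-C | $3/2$ | $1-\frac{9\sqrt s}{2t}$ | $\frac3t+\frac{6\sqrt s}{t^2}$ | $1+\frac{3\sqrt s}{2t}$ |
| AMD | $3/2$ | $\frac2t+\frac{3\sqrt s}{t^2}$ | $p_1$ | $\frac t2-\frac{11\sqrt s}{4}$ |

Where $p_1\ne0$, differentiating $p_1v=x'+p_0\sqrt s\,\nabla F(x)$ shows that (1) is equivalent to
$$x''+\gamma x'+\beta\nabla^2F(x)x'+c\nabla F(x)-\sigma\nabla^2F(x)\nabla F(x)=0,\tag{2}$$
with
$$\gamma=p_2-\frac{p_1'}{p_1},\qquad \beta=\Big(p_0-\frac12\Big)\sqrt s,\qquad c=p_1p_3+p_0\gamma\sqrt s,\qquad \sigma=\frac{p_0s}{2}.$$

The last term of (2) does not occur in the models of [1, 13]. No convergence rate is proved for (2) in [16], where the Lyapunov analysis is carried out after replacing $\nabla^2F$ in (1) by $\mu I$. This leads to two questions.

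***Question 1:** for which step sizes do the $O(\sqrt s)$-resolution ODEs keep the accelerated rate on strongly convex objectives, and what is their rate otherwise?*

***Question 2:** does the $O(\sqrt s)$-resolution ODE of NAG-C minimize every smooth convex objective?*

### 1.3 Main contributions

For **Question 1**, let $\rho_*$ be the worst-case exponential rate in a fixed dimension $n\ge3$. Then $k_*=1/(\rho_*\sqrt s)$ is the corresponding number of steps. Corollary 3.1 gives the following answer.

| | ODE of NAG-SC | ODE of HB |
|---|---|---|
| Order of $k_*$ | $\sqrt{\kappa/(sL)}+sL\kappa$ | $\sqrt{\kappa/(sL)}+(sL\kappa)^{3/2}$ |
| $\rho_*\asymp\sqrt\mu$ exactly when | $sL\lesssim\kappa^{-1/3}$ | $sL\lesssim\kappa^{-1/2}$ |
| Best order of $k_*$ | $\kappa^{2/3}$ | $\kappa^{3/4}$ |
| $k_*$ at $s=1/L$, as $\kappa\to\infty$ | $\sim\kappa/2$ | $\sim\frac14\big(\frac2{\sqrt3}-1\big)^2\kappa^{3/2}$ |

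Gradient descent with step $1/L$ has the factor $(1-1/\kappa)^2$ per step. It therefore also has $k_*\sim\kappa/2$.

For **Question 2**, the answer is no. A Lipschitz Hessian guarantees the rate $O(1/t^2)$ (Theorem 4.1), but no Hölder exponent below one guarantees even $F(x(t))\to\min F$ (Theorem 4.2).

Several ingredients have precedents.

- The new force comes from a potential modified by $\|\nabla F\|^2$, as in implicit gradient regularization [4] and in the Verlet energy of HB [10].
- It can be viewed as a relative gradient error, to which accelerated methods are known to be sensitive [6, 15]. Here, however, the error is determined by $F$, and the system always dissipates an energy. Adversarial error models therefore give no lower bound.
- Rotating worst cases are used in [5, 11, 12], and [11] uses several frequencies to separate successive turns. We combine these ideas with a change of the Hessian along a curve that leaves the gradient on the curve unchanged.

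### 1.4 Notation and organization

Let $\mathcal F_L$ be the class of $C^2$ functions with $0\preceq\nabla^2F\preceq LI$, and let $\mathcal S_{\mu,L}$ be its subclass with $\nabla^2F\succeq\mu I$. We write $F^*=\min F$. The symbols $\lesssim$ and $\asymp$ denote inequalities up to constant factors. Initial positions and velocities are arbitrary throughout, as in the convergence theorems of [16].

Section 2 contains two tools. Section 3 treats strongly convex objectives, Section 4 treats convex objectives, and Section 5 concludes.

## 2 Energy Identities and Prescribed Hessians

In all upper bounds we translate so that $0$ is a minimizer and $F^*=0$. Along a solution of (2), write
$$F=F(x),\qquad g=\nabla F(x),\qquad H=\nabla^2F(x),\qquad f=(cI-\sigma H)g.$$
Define
$$\mathcal E=cF-\frac\sigma2\|g\|^2+\frac12\|x'\|^2,\qquad \mathcal D=\gamma\|x'\|^2+\beta\langle Hx',x'\rangle,$$
$$\mathcal I=\langle g,x'\rangle+\gamma F+\frac\beta2\|g\|^2,\qquad \mathcal J=\langle x,x'\rangle+\frac\gamma2\|x\|^2+\beta\big(\langle g,x\rangle-F\big).$$

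**Lemma 2.1.** *Let $F\in\mathcal F_L$ and let $\beta,\sigma\ge0$ be constant. Then*
$$(c-\sigma L)F+\tfrac12\|x'\|^2\le\mathcal E\le cF+\tfrac12\|x'\|^2,\qquad \mathcal E'=c'F-\mathcal D.$$
*If $\gamma$ is constant, then also*
$$\mathcal I'=\langle Hx',x'\rangle-\langle g,f\rangle,\qquad \mathcal J'=\|x'\|^2-\langle x,f\rangle.$$

*Proof.* The bounds follow from $\|g\|^2\le2LF$. For the identities, take the inner product of $x''+\gamma x'+\beta Hx'=-f$ with $x'$, $g$ and $x$, and use $g'=Hx'$. ∎

The gradient along a curve determines the Hessian only in the tangent direction. The next lemma shows that the rest can be prescribed freely. It is an instance of the local flexibility principle of Gromov and Bär–Hanke [3], and we give a direct proof.

**Lemma 2.2.** *Let $F_0$ be a quadratic with Hessian $A_0$. Let $x:\mathbb R\to\mathbb R^n$ be a smooth curve whose first coordinate has nonvanishing derivative. Let $H(t)$ be smooth and symmetric, with $H(t)x'(t)=A_0x'(t)$. Suppose that $A_0$ and all $H(t)$ have spectrum in $(\mu,L)$.*

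*Then, for every $T>0$ and every neighborhood of $x([0,T])$, there is $F\in\mathcal S_{\mu,L}\cap C^\infty$ that equals $F_0$ outside this neighborhood and satisfies*
$$F=F_0,\qquad\nabla F=\nabla F_0,\qquad\nabla^2F=H(t)\qquad\text{at }x(t),\quad 0\le t\le T.$$

*Proof.* For $X$ near the curve, define $\mathsf t(X)$ by $x_1(\mathsf t)=X_1$, and put $\xi=X-x(\mathsf t)$. Take a cutoff $0\le\chi_0\le1$ that equals one on $[0,T]$ and is supported close to this interval. Set
$$Q(X)=\tfrac12\chi_0(\mathsf t)\big\langle(H(\mathsf t)-A_0)\xi,\xi\big\rangle.$$
Since $(H-A_0)x'=0$, we have
$$Q=O(\|\xi\|^2),\qquad\nabla Q=O(\|\xi\|),\qquad\nabla^2Q=\chi_0\,(H-A_0)+O(\|\xi\|).$$

Let $0\le\chi_1\le1$ be smooth, equal to one on $(-\infty,-2]$ and to zero on $[-1,\infty)$. The function $\chi=\chi_1(\epsilon\log\|\xi\|)$ equals one near the curve and vanishes for $\|\xi\|\ge e^{-1/\epsilon}$. It satisfies $\nabla^i\chi=O(\epsilon\|\xi\|^{-i})$ for $i=1,2$. Hence $F=F_0+\chi Q$ has the required derivatives on the curve, and
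$$\nabla^2F=(1-\chi\chi_0)A_0+\chi\chi_0H(\mathsf t)+O(\epsilon).$$
By compactness, its spectrum lies in $(\mu,L)$ for small $\epsilon$. ∎

## 3 The Worst-Case Rate for Strongly Convex Objectives

In this section the coefficients of (2) are constant and satisfy
$$\sqrt\mu\le\gamma\le3\sqrt\mu,\qquad0\le\beta\le L^{-1/2},\qquad\tfrac14\le m:=c-\sigma L\le c\le2.\tag{3}$$
The rate will be governed by the number
$$N:=\frac{cD^2}{2\sqrt\mu\,B},\qquad\text{where}\quad D:=\frac1{\sqrt m}-\frac1{\sqrt c},\quad B:=\beta+\frac\gamma L.\tag{4}$$

**Definition 1.** The *worst-case rate* $\rho_*$ is the supremum of all $\rho$ for which there is a constant $C$ such that
$$F(x(t))-F^*\le Ce^{-\rho t}\big(F(x(0))-F^*+\|x'(0)\|^2\big)$$
for all $F\in\mathcal S_{\mu,L}(\mathbb R^n)$, all solutions of (2) and all $t\ge0$.

Replacing $F$ by $F/\mu$ and $t$ by $\sqrt\mu\,t$ preserves (3), $N$ and $\rho_*/\sqrt\mu$. In the proofs we therefore take $\mu=1$.

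### 3.1 Lyapunov analysis

**Theorem 3.1.** *There are absolute constants $C$ and $C_0$ such that, under (3), every solution of (2) with $F\in\mathcal S_{\mu,L}$ satisfies*
$$\mathcal E(t)\le C\,\mathcal E(0)\exp\Big(-\frac{\sqrt\mu\,t}{N+C_0}\Big).$$

*Proof.* Let $\theta=(mc)^{-1/2}$. On $[m,c]$, the function $p\mapsto p^{-1/2}-\theta p^{1/2}$ decreases from $D$ to $-D$. The spectrum of $cI-\sigma H$ lies in $[m,c]$, so
$$\|g-\theta f\|^2\le D^2\langle g,f\rangle.$$
Strong convexity now gives
$$F\le\langle g,x\rangle-\tfrac12\|x\|^2\le\theta\langle f,x\rangle+\tfrac12\|g-\theta f\|^2\le\theta\langle f,x\rangle+\tfrac{D^2}{2}\langle g,f\rangle.$$
Consequently,
$$\mathcal E\le c\theta\langle f,x\rangle+NB\langle g,f\rangle+\tfrac12\|x'\|^2.\tag{5}$$

Put $A=(N+1)B$ and
$$\mathcal L=(N+5)\mathcal E+c\theta\mathcal J+A\mathcal I.$$
We have $c\theta<3$, $\|x'\|^2\le\mathcal D$ and $B\langle Hx',x'\rangle\le\mathcal D$. Lemma 2.1 and (5) therefore yield
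$$\mathcal L'\le-\mathcal E-B\langle g,f\rangle.\tag{6}$$

By (3), $B\sqrt L\le4$ and $A=cD^2/2+B\le6$. Moreover, $\|x\|^2\le2F$ and $\beta\|g\|\le\sqrt{2F}$. Thus
$$|\mathcal J|\le C\mathcal E,\qquad|\mathcal I|\le C\big(\mathcal E+\|g\|\sqrt{\mathcal E}\big).$$
Young's inequality gives $|\mathcal I|\le\langle g,f\rangle+C\mathcal E$, while $\|g\|^2\le2LF$ gives $B|\mathcal I|\le C\mathcal E$. With $T=N+C_0$ and $C_0$ large enough, we obtain
$$\mathcal L\le T\big(\mathcal E+B\langle g,f\rangle\big),\qquad|\mathcal L|\le CT\mathcal E.$$

The first bound and (6) imply $\mathcal L(t)\le e^{-t/T}\mathcal L(0)$. The second shows that $\mathcal L$ is bounded, so $\int_0^\infty\mathcal E<\infty$ by (6). As $\mathcal E$ is nonincreasing, both $\mathcal E$ and $\mathcal L$ tend to zero. Hence
$$T\,\mathcal E(t+T)\le\int_t^\infty\mathcal E\le\mathcal L(t)\le CT\,\mathcal E(0)e^{-t/T}.$$
Monotonicity of $\mathcal E$ covers the interval $[0,T]$. ∎

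### 3.2 A slow helix

The worst case is a trajectory that circles quickly around the floor of a valley. We choose the Hessian along it so that the new force almost cancels the slope of the valley.

**Theorem 3.2.** *Let $n\ge3$. Uniformly under (3),*
$$\frac{\sqrt\mu}{\rho_*}\asymp1+N,\qquad\text{and}\qquad\frac{\sqrt\mu}{\rho_*}=(1+o(1))N\quad\text{as }N\to\infty.$$

*Proof.* Theorem 3.1 gives $1/\rho_*\le N+C_0$. For $F=\|x\|^2/2$, the two characteristic roots of (2) have product $c-\sigma\le2$. Hence $\rho_*\le2\sqrt2$.

It remains to prove $\limsup N\rho_*\le1$ along any sequence of parameters with $N\to\infty$. We may take $n=3$, since further coordinates can be added with a quadratic objective. Fix $\epsilon\in(0,1/2)$. Implied constants below may depend on $\epsilon$.

*Step 1: the curve.* By (3) and (4), we have $D\asymp\sigma L\lesssim1$, $B\asymp D^2/N\to0$ and $L\ge1/B\to\infty$. Put
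$$a=1+\epsilon,\qquad\lambda=\min\Big\{(1-\epsilon)L,\frac{\gamma}{\epsilon B}\Big\},\qquad B_\lambda=\beta+\frac\gamma\lambda.$$
Then $B\lambda\asymp1$, $\lambda\to\infty$ and $B\le B_\lambda\le B/(1-\epsilon)$. Further put
$$p=\sqrt{mc},\qquad\omega=\sqrt{p\lambda},\qquad\zeta=(1-\epsilon)D\sqrt p,\qquad z_0=\zeta\lambda/a,$$
so that $z_0^2/\lambda\asymp N$. Let $A_0=\operatorname{diag}(a,\lambda,\lambda)$, let $F_0(X)=\frac12\langle A_0X,X\rangle$, and consider
$$x(t)=e^{-\nu t}(z_0,\cos\omega t,\sin\omega t).$$
Until Step 4, all vectors are evaluated at $t=0$. Thus
$$x'=(-\nu z_0,-\nu,\omega),\qquad x''=(\nu^2z_0,\nu^2-\omega^2,-2\nu\omega),\qquad A_0x=\lambda\hat g,\quad\hat g:=(\zeta,1,0).$$

We choose $\nu$ so that the tangential component of (2) holds for $F_0$. This means
$$\nu\big[(c-\sigma a)az_0^2+(c-\sigma\lambda)\lambda+\|x'\|^2\big]=(\gamma+\beta a)\nu^2z_0^2+\lambda B_\lambda(\nu^2+\omega^2).\tag{7}$$
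For $\nu\asymp1/N$, the left side divided by $z_0^2$ is $(1+o(1))ca\nu$. The right side divided by $z_0^2$ is $(1+o(1))a^2B_\lambda/((1-\epsilon)^2D^2)$. By the intermediate value theorem, (7) has a root $\nu\asymp1/N$ with
$$2\nu=(1+o(1))\frac{2aB_\lambda}{c(1-\epsilon)^2D^2}\le\frac{1+\epsilon+o(1)}{(1-\epsilon)^3N}.\tag{8}$$
In particular $\nu z_0/\omega=O(N^{-1/2})$. The unit tangent $e=x'/\|x'\|$ therefore tends to the coordinate vector $e_3$.

*Step 2: the required force.* Let $\bar A=A_0/L$ and
$$y=\frac{x''+\gamma x'+\beta A_0x'+c\lambda\hat g}{\sigma L\lambda}.$$
We seek a symmetric matrix $G$ such that
$$Ge=\bar Ae,\qquad G\hat g=y,\qquad L^{-1}I\prec G\prec I.\tag{9}$$
Equation (7) is exactly the compatibility condition $\langle y,e\rangle=\langle\hat g,\bar Ae\rangle$. Direct substitution gives
$$\sigma L\,y=c\hat g-pe_2+\big(O(\nu\zeta),\,O(\nu B),\,O(B\sqrt\lambda)\big).$$
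Since $B\sqrt\lambda\asymp D/\sqrt N$, all three errors are $o(\sigma L)$. Hence
$$y=y_0+o(1),\qquad y_0:=\frac{c\hat g-pe_2}{c-m}.$$
Using $p^2=mc$ and $\sqrt c-\sqrt m=pD$, we find
$$\frac{\|\hat g\|^2}{4}-\Big\|y_0-\frac{\hat g}{2}\Big\|^2=\frac{\langle c\hat g-pe_2,\;pe_2-m\hat g\rangle}{(c-m)^2}=\frac{p^3D^2\big(1-(1-\epsilon)^2\big)}{(c-m)^2}\gtrsim1.$$
As $\|\hat g\|\asymp1$, the ratio $\varrho=\|y_0-\hat g/2\|/\|\hat g\|$ is at most $1/2-\epsilon_1$ for a fixed $\epsilon_1>0$.

On $\operatorname{span}(e_1,e_2)$, choose a reflection $S$ with $\varrho S\hat g=y_0-\hat g/2$. Then $G_0=\frac12I+\varrho S$ maps $\hat g$ to $y_0$ and has spectrum in $[\epsilon_1,1-\epsilon_1]$. Extend it by $G_0e_3=0$.

*Step 3: the Hessian.* Let $\Pi=I-ee^\top$ and $G_1=\bar A+\Pi(G_0-\bar A)\Pi$. Then
$$G_1e=\bar Ae,\qquad G_1=G_0+\frac\lambda L\,e_3e_3^\top+o(1).$$
The vector $y-G_1\hat g$ is $o(1)$, and by compatibility it is orthogonal to $e$. Also $\|\Pi\hat g\|\asymp1$. A multiple of a reflection of $e^\perp$ therefore gives a symmetric matrix $Z=o(1)$ with $Ze=0$ and $Z\hat g=y-G_1\hat g$.

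The matrix $G=G_1+Z$ satisfies the two equations in (9), and eventually $G\prec I$. For the lower bound, write $G-I/L$ in blocks with respect to $e^\perp\oplus\mathbb Re$:

- the block on $e^\perp$ is eventually at least $\epsilon_1I/2$;
- the last diagonal entry is $(1+o(1))\lambda/L$;
- the off-diagonal block is $\Pi(\bar A-\frac\lambda LI)e=o(\lambda/L)$.

The Schur complement is eventually positive, which proves (9).

*Step 4: the objective.* Let $O_t$ be the rotation about $e_1$ through the angle $\omega t$, and put $H(t)=L\,O_tGO_t^\top$. Given $T$, apply Lemma 2.2 with a neighborhood that avoids the origin. The resulting $F$ has minimizer $0$ and $F^*=0$.

By (9) and rotational symmetry, $x(t)$ solves (2) on $[0,T]$. Moreover,
$$F(x(T))=e^{-2\nu T}F_0(x(0)).$$
The initial data do not depend on $T$, so $\rho_*\le2\nu$. Now use (8) and let $\epsilon\to0$. ∎

### 3.3 Application to HB and NAG

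**Corollary 3.1.** *Let $n\ge3$, $\kappa\ge36$ and $0<s\le1/L$. The $O(\sqrt s)$-resolution ODEs of NAG-SC and HB satisfy*
$$\rho_*^{\rm NAG}\asymp\frac{\sqrt\mu}{1+(sL)^{3/2}\kappa^{1/2}},\qquad\rho_*^{\rm HB}\asymp\frac{\sqrt\mu}{1+(sL)^2\kappa},$$
*with absolute constants. For $s=1/L$ and $\kappa\to\infty$,*
$$\rho_*^{\rm NAG}\sqrt s\sim\frac2\kappa,\qquad\rho_*^{\rm HB}\sqrt s\sim\frac{4}{(2/\sqrt3-1)^2\,\kappa^{3/2}}.$$

*Proof.* Here $q\le1/6$. For NAG-SC we have $c=1+q-3q^2$, $\beta=\sqrt s$ and $\sigma=3s/4$. For HB we have $c=1+q-q^2$ or $1+q-q^2/2$, with $\beta=0$ and $\sigma=s/4$. Thus (3) holds and $D\asymp sL$.

The quantity $\sqrt\mu B$ equals $\sqrt{sL/\kappa}+2/\kappa$ for NAG-SC and $(2+O(q))/\kappa$ for HB. This gives the stated orders of $1+N$. At $s=1/L$, we have $c\to1$, and $D$ tends to $1$ and to $2/\sqrt3-1$, respectively. Apply Theorem 3.2. ∎

**Remark 3.1.** The slow objective depends on the horizon $T$, as Definition 1 allows. It is a smooth, compactly supported perturbation of a quadratic. As in [5], the rescaling $F\mapsto\Lambda^2F(\cdot/\Lambda)$ preserves the dynamics and makes the Lipschitz constant of the Hessian arbitrarily small. Prescribing a positive bound on that constant therefore does not change $\rho_*$.

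**Remark 3.2.** Mehra et al. [8] observe that the term $\frac{\sqrt s}2\nabla^2F\,v$ can be removed by changing the velocity variable. Indeed, conjugate the template by $v\mapsto v-\frac{\sqrt s}2\nabla F(x)$. Substituting in (1) and discarding terms of order $s$ gives the resolution ODE of the new template:
$$x'=p_1v-\big(p_0-\tfrac12\big)\sqrt s\,\nabla F(x),\qquad v'=-p_2v-(1+2q)\nabla F(x).$$
For both methods, (3) now holds with $\sigma=0$, so $\rho_*\asymp\sqrt\mu$.

Thus the choice of velocity changes the convergence rate of the model. NAG accelerates and HB does not, yet each has both an accelerated and a non-accelerated $O(\sqrt s)$-resolution ODE.

## 4 The Regularity Threshold for Convex Objectives

We now assume that $\beta,\sigma$ are constants and $\gamma,c$ are rational functions of $t$, with
$$\beta>0,\qquad0<\sigma L<1,\qquad\gamma=\frac3t+O(t^{-2}),\qquad c=1+O(t^{-1}).\tag{10}$$
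This covers NAG-C and Euclidean AMD for all $0<s\le1/L$.

### 4.1 Lipschitz Hessian

**Theorem 4.1.** *Assume (10). If $F\in\mathcal F_L$ has a minimizer and a Lipschitz Hessian, then every solution of (2) satisfies $F(x(t))-F^*=O(1/t^2)$ as $t\to\infty$.*

*Proof.* We work on $[t_1,\infty)$ with $t_1$ large, and constants may depend on the solution. Put $m_0=(1-\sigma L)/2$ and $U=cF-\frac\sigma2\|g\|^2$. Then $U\ge m_0F$ and $\langle g,f\rangle\ge m_0\|g\|^2$.

Since $c'=O(t^{-2})$, Lemma 2.1 shows that $\mathcal E$ is bounded and that $\int^\infty t^{-1}\|x'\|^2\,dt<\infty$. For $t\ge T$, the Cauchy–Schwarz inequality gives
$$\|x(t)-x(T)\|\le t\Big(\int_T^\infty r^{-1}\|x'(r)\|^2\,dr\Big)^{1/2}.$$
Hence $\|x(t)\|=o(t)$.

Let $\tilde x=x-(\sigma/c)g$. The Lipschitz continuity of the Hessian gives $\|f-c\nabla F(\tilde x)\|\le C\|g\|^2$. Convexity gives
$$\langle\nabla F(\tilde x),\tilde x\rangle\ge F(\tilde x)\ge F-\frac\sigma c\|g\|^2.$$
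Since also $\|\nabla F(\tilde x)\|\le C\|g\|$, it follows that
$$U-\langle f,x\rangle\le C(1+\|x\|)\|g\|^2=o(t)\,\|g\|^2.\tag{11}$$

We use the usual Lyapunov function for Hessian-driven damping [1, 13], with $U$ in place of $F$:
$$\mathcal V=t^2U+\tfrac12\|Z\|^2,\qquad Z=2x+t(x'+\beta g).$$
Equation (2) gives $Z'=(3-t\gamma)x'+\beta g-tf$. Therefore
$$\mathcal V'=2t\big(U-\langle f,x\rangle\big)-\beta t^2\langle g,f\rangle+t^2c'F+\big\langle Z,(3-t\gamma)x'+\beta g\big\rangle.$$

Let $\mathcal V^*(t)=1+\max_{[t_1,t]}\mathcal V$. Then $\|Z\|+t\|g\|\le C\sqrt{\mathcal V^*}$. Integrating $(t^2x)'=t(Z-\beta tg)$ gives the same bound for $\|x\|$, and hence for $t\|x'\|$. By (11) and Young's inequality,
$$\mathcal V'\le\Big(o(t^2)-\frac{\beta m_0}{2}t^2\Big)\|g\|^2+\frac{C\mathcal V^*}{t^2}.$$
The first term is eventually nonpositive, so Gronwall's inequality shows that $\mathcal V^*$ is bounded. The claim follows from $m_0t^2F\le\mathcal V$. ∎

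### 4.2 Hölder Hessian

We construct a trajectory that escapes to infinity near a non-minimal level set, along which the gradient tends to zero. The classical convex function $y^2/z$ has such level sets, and we start from a variant of it. The new force will steer the trajectory along the level set.

Fix $\alpha\in(0,1)$ and put $\epsilon=(1-\alpha)/4$. Let $K\ge20$ be an even integer, to be chosen large in terms of $\epsilon$. Put $\delta=1/K$ and $d=K+2$. Choose $a_1=1$ and $a_2,\dots,a_d\in[1,2]$ such that
$$\max_j\operatorname{dist}(la_j,\mathbb Z)\ge c_0l^{-\delta}\qquad\text{for all integers }l\ge1.\tag{12}$$
This is possible for small $c_0>0$, because the excluded set has measure at most $\sum_l(2c_0l^{-\delta})^{K+1}<1$.

We work in $\mathbb R^2\times\mathbb C^d$, with coordinates $(y,z,w)$. For a large constant $b$, define
$$\Psi_1=(b^K+y^K+z^K)^{1/K}-z,\qquad\Psi_2=\varrho-z,\qquad\varrho=\Big(b^2+z^2+\sum_ja_j^2|w_j|^2\Big)^{1/2}.$$
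The function $\Psi=\Psi_1+\Psi_2$ is smooth, positive and convex. By homogeneity in $(b,y,z,w)$, its gradient and third derivative are bounded, and its Hessian is $O(1/(b+|z|))$.

The trajectory $x(t)$ will be
$$z=t^{1-\delta},\qquad y=z^{1-\delta},\qquad w_j=r\,e^{ia_j\Theta(t)},\qquad r=t^{1/2-3\delta},\tag{13}$$
where $\omega=\Theta'$ is to be determined.

Below, $t$ is large, and implied constants may depend on $K$, $b$, $c_0$ and the coefficients in (10). We write $\phi=O_*(t^a)$ if $\phi^{(i)}=O(t^{a-i})$ for $0\le i\le3$. An algebraic function of $t$ has a Puiseux expansion at infinity, which can be differentiated term by term. In particular, if it is $O(t^a)$, then it is $O_*(t^a)$.

The first lemma solves the tangential component of (2).

**Lemma 4.1.** *There are a frequency $\omega\asymp z^{-1/2}$ with $\omega=O_*(t^{-(1-\delta)/2})$, and a smooth positive convex function $\psi$, with the following properties.*

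*(i) The derivatives $\psi'$ and $\psi'''$ are bounded, $\psi''\le1/b$, $\psi(+\infty)=0$, and $\psi''(z(t))\asymp t^{-2}$.*

*(ii) The function $F_0=\Psi+\psi(z)$ satisfies $F_0(x(t))\to\delta$.*

*(iii) Let $R(t)$ be the left side of (2), evaluated for $F_0$ on the curve (13). Then*
$$\langle R,x'\rangle=0,\qquad R_y,R_z=O_*(t^{-1+2\delta}),\qquad e^{-ia_j\Theta}R_{w_j}=a_j^2t^{-1+2\delta}+O_*(t^{-1}).\tag{14}$$
*Moreover, $h:=\langle R,\nabla F_0(x)\rangle$ satisfies $h\asymp t^{-3/2}$ and $h=O_*(t^{-3/2})$.*

*Proof.* On the curve, $y^K=z^{K-1}$. Hence
$$\Psi_1=\delta+O(1/z),\qquad\Psi_2=O(t^{-5\delta}),\qquad\varrho=z\big(1+O(t^{-1})\big),$$
$$\partial_y\Psi=O(1/y),\qquad\partial_z\Psi=O(1/z),\qquad\nabla_{w_j}\Psi=a_j^2w_j/\varrho,\qquad r/z=t^{-1/2-2\delta}.$$
For any objective $G$, write $g=\nabla G(x)$. The inner product of the left side of (2) with $x'$ is
$$\Big(\frac12\|x'\|^2-\frac\sigma2\|g\|^2\Big)'+c\,\big(G(x)\big)'+\gamma\|x'\|^2+\beta\langle g',x'\rangle.\tag{15}$$

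*Choice of $\psi$.* First take $G=\Psi$ and $\omega=\omega_0$, where
$$\omega_0^2=\frac{1-t^{-1/2+4\delta}}{z}.$$
The phases cancel in (15), so every term is algebraic in $t$. We have
$$\|x'\|^2\sim(1-\delta)^2t^{-2\delta},\qquad\big(\Psi(x)\big)'=O(t^{-1-5\delta}),\qquad\|g\|^2+|\langle g',x'\rangle|=O(t^{-1-4\delta}).$$
Thus (15) equals an algebraic function
$$E_0(t)\sim(3-\delta)(1-\delta)^2\,t^{-1-2\delta}.$$
Define $\psi(z(t))=\int_t^\infty E_0/c$. Then $p(t):=\psi'(z(t))=-E_0/(cz')$ is algebraic, $-p\asymp t^{-1-\delta}$, and $\psi''(z(t))=p'/z'\asymp t^{-2}$. Extend $\psi$ to $\mathbb R$ by cutting off $\psi''$ to the left of a sufficiently large value of $z$. This gives (i) and (ii).

*Choice of $\omega$.* For $G=F_0$ and $\omega=\omega_0$, expression (15) reduces to the algebraic function
$$E_1=\beta p'z'-\frac\sigma2\big(2p\,\partial_z\Psi+p^2\big)'=O(t^{-2}).$$
For general $\omega$, put $k=r^2(\omega^2-\omega_0^2)\sum_ja_j^2$ and $\bar a=\sum_ja_j^4/\sum_ja_j^2$. Then (15) vanishes exactly when
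$$\tfrac12k'+\Big(\gamma+\frac{\beta\bar a}{\varrho}\Big)k=-E_1.$$
Solve this linear equation with zero initial value at a large time. Since $\gamma\ge2/t$, variation of constants gives $k=O(1/t)$. Differentiating the equation gives $k^{(i)}=O(t^{-1-i+i\delta})$. Therefore
$$(\omega^2-\omega_0^2)^{(i)}=O(t^{-2+10\delta-i}),\qquad0\le i\le4.$$
This defines $\omega>0$ with the stated bounds, and $\langle R,x'\rangle=0$.

*The residual.* We have $\nabla^2F_0\nabla F_0=O(t^{-3/2})$. The components $R_y,R_z$ do not involve $\omega$ or $\Theta$. They are algebraic and $O(t^{-1+2\delta})$.

In $e^{-ia_j\Theta}R_{w_j}$, the gradient and the centripetal acceleration contribute
$$a_j^2r\Big(\frac c\varrho-\omega^2\Big)=a_j^2t^{-1+2\delta}+O_*(t^{-1}).$$
The remaining terms have size at most $r\omega/t$, $r\omega/\varrho$ or $t^{-3/2}$, and each is $O_*(t^{-1})$. This proves (14).

Finally, the $w$-components contribute $(\sum_ja_j^4+o(1))t^{-3/2}$ to $h$, and the other two contribute $O(t^{-2+4\delta})$. The bounds on the derivatives of $h$ follow from (14). ∎

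To cancel $R$, it suffices to add $RR^\top/(\sigma h)$ to the Hessian along the curve without changing the gradient there. The thin tubes of Lemma 2.2 give no Hölder bound, so we need a much wider tube. Condition (12) prevents this tube from overlapping itself. Define
$$\|\xi\|_t^2=t^{-2}(\xi_y^2+\xi_z^2)+t^{-1}\|\xi_w\|^2,$$
$$\Sigma_t=\big\{X=(y,z,w):\ w_1\in e^{i\Theta(t)}\mathbb R_{>0},\ \ \|X-x(t)\|_t<2t^{-5\delta}\big\}.$$

**Lemma 4.2.** *For $t_1$ large, the sets $\Sigma_t$ with $t>t_1$ are pairwise disjoint, and*
$$\langle\nabla^2F_0(X)\xi,\xi\rangle\gtrsim\|\xi\|_t^2\qquad\text{for }X\in\Sigma_t.\tag{16}$$

*Proof.* Each coordinate of a point in $\Sigma_t$ agrees with that of $x(t)$ up to a relative error $O(t^{-2\delta})$.

Suppose that $\Sigma_t$ meets $\Sigma_{t'}$ with $t'>t$. The $z$-coordinate forces $t'\le2t$. The argument of $w_1$ then gives $\Theta(t')-\Theta(t)=2\pi l$ with an integer $1\le l\le t$. The other arguments give $\operatorname{dist}(la_j,\mathbb Z)=O(t^{-2\delta})$ for all $j$. This contradicts (12) for large $t$.

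On $\Sigma_t$, direct differentiation gives
$$\psi''\asymp t^{-2},\qquad\partial_y^2\Psi_1\asymp y^{-2}\ge z^{-2},\qquad\partial_z^2\Psi_1\lesssim z^{-2},$$
$$\nabla_w^2\Psi_2\gtrsim t^{-1}I,\qquad\partial_z^2\Psi_2\lesssim r^2/z^3\lesssim t^{-2}.$$
Every positive semidefinite form $Q$ satisfies $Q(\xi_1)\le2Q(\xi_1+\xi_2)+2Q(\xi_2)$. Applying this to the Hessians $Q_1,Q_2$ of $\Psi_1,\Psi_2$, and using $z\le t$, we get
$$t^{-2}\xi_y^2\lesssim Q_1(\xi)+t^{-2}\xi_z^2,\qquad t^{-1}\|\xi_w\|^2\lesssim Q_2(\xi)+t^{-2}\xi_z^2.$$
The term $\psi''\xi_z^2$ controls $t^{-2}\xi_z^2$, which proves (16). ∎

**Lemma 4.3.** *If $K$ is large enough in terms of $\alpha$, there is a smooth function $P\ge0$, supported in $\bigcup_{t>t_1}\Sigma_t$, with the following properties.*

*(i) The function $F_0+P$ is convex.*

*(ii) The gradient $\nabla P$ is bounded, $\|\nabla^2P\|\le1/b$, and $\nabla^2P$ is globally $\alpha$-Hölder.*

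*(iii) At $x(t)$, for all large $t$, we have $P=0$, $\nabla P=0$ and $\nabla^2P=RR^\top/(\sigma h)$.*

*Proof.* Define $\mathsf t=t$ on $\Sigma_t$. Locally $\mathsf t=\Theta^{-1}(\arg w_1)$ for a branch of the argument. Hence the union of the $\Sigma_t$ is open and $\mathsf t$ is smooth on it. Put $\xi=X-x(\mathsf t)$.

Let $0\le\chi\le1$ be smooth, equal to one on $[0,1/2]$ and to zero on $[1,\infty)$. For a large $t_2>t_1$, define
$$\varphi=\mathsf t^{3/2+\epsilon}\langle R(\mathsf t),\xi\rangle,\qquad A=\frac{\chi(t_2/\mathsf t)\,\chi\big(\mathsf t^{10\delta}\|\xi\|_{\mathsf t}^2\big)}{\sigma\,h(\mathsf t)\,\mathsf t^{3+2\epsilon}},$$
$$P=A\,S(\varphi),\qquad S(u)=\sqrt{1+u^2}-1.$$
Because $z(t)\to\infty$, the cutoffs confine $P$ to a closed subset of $\mathbb R^n$ inside the tube. So $P$ extends smoothly by zero.

Write $\tilde R=t^{3/2+\epsilon}R$. Since $\langle R,x'\rangle=0$,
$$\nabla\varphi=\tilde R+\langle\tilde R',\xi\rangle\nabla\mathsf t.\tag{17}$$
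On the curve, $\varphi=0$ and $\nabla\varphi=\tilde R$. As $S(0)=S'(0)=0$ and $S''(0)=1$, property (iii) holds for $t\ge2t_2$.

*Derivative bounds.* Write $\phi=\tilde O(t^a)$ if $|\phi|\le Ct^{a+C_*\delta}$ on $\Sigma_t$. Here $C_*$ is an absolute constant, and $C$ is independent of $t$ and $t_2$. Say that a function on the tube has *order $a$* if it and its first three derivatives, measured as multilinear forms in the norm $\|\cdot\|_t$, are $\tilde O(t^a)$. Orders add under multiplication.

In this norm, the first three derivatives of $\arg w_1$ are $\tilde O(1)$. By the bounds on $\omega$, those of $\mathsf t$ are $\tilde O(t^{1/2})$. The chain rule then shows that $\phi(\mathsf t)$ has order $a$ whenever $\phi^{(i)}=\tilde O(t^{a-i/2})$ for $0\le i\le3$. From (13) and Lemma 4.1 we obtain:

| Function | $\xi_y,\ \xi_z$ | $\xi_w$ | $R(\mathsf t)$ | both cutoffs | $\varphi$ | $A$ |
|---|---|---|---|---|---|---|
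| Order | $1$ | $1/2$ | $-1$ | $0$ | $3/2+\epsilon$ | $-3/2-2\epsilon$ |

*Convexity.* We have
$$\nabla^2P=AS''\,\nabla\varphi\nabla\varphi^\top+\Big[S'\big(A\nabla^2\varphi+\nabla A\nabla\varphi^\top+\nabla\varphi\nabla A^\top\big)+S\,\nabla^2A\Big].$$
The first term is positive semidefinite. Since $|S'|\le1$ and $S(\varphi)\le|\varphi|$, the bracket is $\tilde O(t^{-\epsilon})$ in the norm $\|\cdot\|_t$.

Choose $K$ so that $C_*\delta<\epsilon$ for each of the finitely many constants $C_*$ in this proof. Then (16) absorbs the bracket once $t_2$ is large. This proves (i).

*Regularity.* From now on all norms are Euclidean. Since $\|\cdot\|_t\le t^{-1/2}\|\cdot\|$, the $i$-th derivative of a function of order $a$ is $\tilde O(t^{a-i/2})$.

For $\nabla\varphi$ we need a better bound. By (14),
$$\tilde R=\tilde O(t^{1/2+\epsilon}),\qquad\tilde R_y',\tilde R_z'=\tilde O(t^{-1/2+\epsilon}),\qquad\tilde R_w'=\tilde O(t^\epsilon).$$
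Also $\xi_y,\xi_z=O(t)$, $\xi_w=O(t^{1/2})$ and $\nabla\mathsf t=\tilde O(1)$. Hence (17) gives $\nabla\varphi=\tilde O(t^{1/2+\epsilon})$.

The first three derivatives of $S$ are bounded, so $\nabla^i[S(\varphi)]=\tilde O(t^{i(1/2+\epsilon)})$ for $i=1,2,3$. The Leibniz rule yields
$$\nabla P=\tilde O(t^{-1/2}),\qquad\nabla^2P=\tilde O(t^{-1/2}),\qquad\nabla^3P=\tilde O(t^\epsilon).$$
Thus $\nabla P$ is bounded, and $\|\nabla^2P\|\le1/b$ for large $t_2$.

For the Hölder bound, it suffices to consider a segment of length $\ell\le1$ that meets the support of $P$ in some $\Sigma_t$. The $z$-coordinate shows that $\mathsf t\asymp t$ wherever this segment meets the support. The oscillation of $\nabla^2P$ on the segment is therefore at most
$$Ct^{C_*\delta}\min\{t^{-1/2},t^\epsilon\ell\}\le Ct^{C_*\delta-(1-\alpha)/2+\alpha\epsilon}\,\ell^\alpha\le C\ell^\alpha.$$
The last step uses $(1-\alpha)/2=2\epsilon$ and $C_*\delta<\epsilon$. ∎

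**Theorem 4.2.** *Assume (10). For every $\alpha\in(0,1)$ there are a dimension $n$, depending only on $\alpha$, and a function $F\in\mathcal F_L(\mathbb R^n)\cap C^\infty$ with the following properties. The function $F$ attains its minimum, its Hessian is globally $\alpha$-Hölder, and some solution of (2) satisfies*
$$\lim_{t\to\infty}F(x(t))>F^*.$$

*Proof.* Let $G=F_0+P$. This function is positive and convex, with bounded gradient and $\alpha$-Hölder Hessian. Moreover $\|\nabla^2G\|\le L_0:=C_K/b$, where $C_K$ depends only on $K$.

Choose a smooth convex function $\Gamma$ with $\Gamma=0$ on $(-\infty,\delta/4]$, $\Gamma'=1$ on $[\delta/2,\infty)$ and $\Gamma''\le8/\delta$. Set $F=\Gamma\circ G$. Then
$$\nabla^2F=\Gamma'(G)\nabla^2G+\Gamma''(G)\nabla G\nabla G^\top$$
is positive semidefinite and $\alpha$-Hölder. Where $\Gamma''(G)\ne0$, we have $\|\nabla G\|^2\le2L_0G\le L_0\delta$. Hence $\|\nabla^2F\|\le9L_0$, which is at most $L$ for large $b$.

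Since $G(0,z,0)\to0$ as $z\to\infty$, the function $F$ attains its minimum $F^*=0$.

For large $t$, we have $G(x(t))>\delta/2$, so $F$ and $G$ have the same derivatives at $x(t)$. By Lemmas 4.1 and 4.3, the left side of (2) on the curve (13) equals
$$R+\beta\,\frac{R\,\langle R,x'\rangle}{\sigma h}-\sigma\,\frac{R\,\langle R,\nabla F_0\rangle}{\sigma h}=0.$$
Thus $x$ solves (2) for all large $t$. Finally, $F(x(t))\to\Gamma(\delta)\ge\delta/2$. ∎

**Remark 4.1.** The right side of (1) is smooth for $t>0$ and grows at most linearly in $(x,v)$. The solution above therefore extends back to the starting time $t_0=3\sqrt s$ of the NAG-C template in [16]. The first step of that template does not depend on $v_0$. The same initial state thus produces an ordinary run of NAG-C, which converges, and an ODE trajectory that fails to minimize $F$. Such an example exists however small the fixed step size is.

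## 5 Conclusion

The force $\nabla^2F\,\nabla F$ in the $O(\sqrt s)$-resolution ODEs is formally of order $s$, but it determines their worst-case behavior. On strongly convex objectives it slows convergence by a factor of order $1+N$, and at $s=1/L$ it reduces the model of NAG to the rate of gradient descent. On convex objectives, the model of NAG-C keeps the rate $O(1/t^2)$ under a Lipschitz Hessian and can fail to minimize under any smaller Hölder exponent. Since equivalent templates lead to different rates, local accuracy alone cannot justify transferring a convergence rate between a method and its resolution ODE.

Our lower bounds use a chosen initial velocity. Their counterparts for trajectories started from rest remain open, as does the rate in dimension two.
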